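# Sharp Pivot Bounds for Matroid and Polymatroid Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many nondegenerate pivots the simplex method can make on a matroid polytope or a polymatroid when any improving edge may be chosen. The ground set has $n$ elements, and the objective is fractional linear with a positive denominator. The answer is found up to a constant factor for matroids, and up to a constant factor in the exponent for polymatroids.

Zhang [9] gave the bound $O(n^5)$ for both classes, and $O(n^2)$ for linear objectives. For linear objectives, Blanchard, De Loera and Louveaux [2] showed that a *shortest* monotone path to the optimum of a polymatroid has $O(n^2)$ edges. Their preprint also asserts that all pivoting rules are polynomial there, but its argument concerns shortest paths only.

For matroids, Section 3 lowers $O(n^5)$ to $2n^2$ and shows that the quadratic order is attained already in rank two. Section 4 proves the bound $2kn^2$ for integer polymatroids whose singletons have rank at most $k$. It also proves the bound $n(n+1)$ for paths from the origin when the rank function is strictly increasing and strictly submodular.

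Section 5 shows that some restriction is necessary: the polynomial bound stated in [9] for all polymatroids is false, even for linear objectives. The order $kn^2$ is attained for every integer $1\le k\le 2^{n/4}$. Over all polymatroids, the largest number of pivots lies between $n^{(1/12-o(1))n}$ and $e\,n!$, and so equals $2^{\Theta(n\log n)}$.

## 1 Introduction

Let $S=\{1,\dots,n\}$. We write $x(A)=\sum_{i\in A}x_i$ and $A+i=A\cup\{i\}$. For a set function $F$ and distinct $i,j\notin A$, put

$$\kappa_F(i,j\mid A)=F(A+i)+F(A+j)-F(A)-F(A+i+j).$$

The function $F$ is submodular exactly when all these numbers are nonnegative.

**Definition 1.1 (Polymatroid)**

A *polymatroid function* is a nondecreasing submodular function $f:2^S\to\mathbf R$ with $f(\emptyset)=0$. Its polymatroid is

$$P(f)=\{x\in\mathbf R^n_+ : x(A)\le f(A)\text{ for all }A\subseteq S\}.$$

If $f$ is the rank function of a matroid, the vertices of $P(f)$ are the characteristic vectors of the independent sets [3]. The problem under study is

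$$\max_{x\in P(f)} z(x),\qquad z(x)=\frac{c_0+c^Tx}{d_0+d^Tx}. \tag{1}$$

**Assumption 1.2**

*The denominator in (1) is positive on $P(f)$.*

**Definition 1.3 (Simplex Path)**

A *pivot* is a move from a vertex of $P(f)$ to an adjacent vertex with a strictly larger value of $z$. A *simplex path* is a sequence of consecutive pivots.

The runs of Algorithms SMMFO and SMPFO in [9] are the maximal simplex paths from the origin. Some of our upper bounds apply to a wider class of moves. Let $e_1,\dots,e_n$ be the unit vectors, and let $e_0=0$.

**Definition 1.4 (Elementary Step)**

An *elementary step of size* $\epsilon>0$ is a move from $x\in P(f)$ to $y=x+\epsilon(e_j-e_i)\in P(f)$, where $i,j\in S\cup\{0\}$ and $z(y)>z(x)$.

Every edge of $P(f)$ is parallel to some $e_j-e_i$ with $i,j\in S\cup\{0\}$ (Topkis [7]). Thus every pivot is an elementary step.

## 2 Fractional Linear Programming

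This section bounds the total size of a sequence of elementary steps. We use the customary parametric weights (see Megiddo [5]):

$$h_i(\gamma)=c_i-\gamma d_i\quad(i\in S),\qquad h_0(\gamma)=0.$$

Zhang [9] used the fact that two such weights change order at most once as $\gamma$ grows. Replacing weights by their ranks is also a known device, used for instance for matroid congestion games in [1]. We combine the two ideas in a single sum over the path, so that the count need not restart when the order changes.

**Lemma 2.1**

*If $x,y\in P(f)$ and $\gamma=z(x)$, then $z(y)-z(x)$ has the sign of $\sum_{i\in S}h_i(\gamma)(y_i-x_i)$.*

**Proof**

The sum equals $(d_0+d^Ty)(z(y)-\gamma)$. □

**Lemma 2.2**

*If $s_1,\dots,s_N\in[-1,1]$ is a monotone sequence and $\xi_0,\dots,\xi_N\in[0,\beta]$, then $\sum_{t=1}^N s_t(\xi_t-\xi_{t-1})\le2\beta$.*

**Proof**

With $\eta_t=\xi_t-\beta/2$, the sum equals

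$$s_N\eta_N-s_1\eta_0-\sum_{t=1}^{N-1}(s_{t+1}-s_t)\eta_t .$$

Here $|\eta_t|\le\beta/2$ and $\sum_t|s_{t+1}-s_t|\le2$. □

**Theorem 2.3**

*Let $x^0,\dots,x^N\in P(f)$ be joined by elementary steps of sizes $\epsilon_1,\dots,\epsilon_N$. Then*

$$\sum_{t=1}^N\epsilon_t\le 2n\sum_{i\in S}f(\{i\}).$$

*If $d=0$, then also $\sum_t\epsilon_t\le n\|x^N-x^0\|_1$.*

**Proof**

For $k\in S\cup\{0\}$ define

$$w_k(\gamma)=\sum_{l=0}^n\operatorname{sgn}\bigl(h_k(\gamma)-h_l(\gamma)\bigr).$$

If $h_j(\gamma)>h_i(\gamma)$, then $w_j(\gamma)-w_i(\gamma)\ge2$. Indeed, every $l$ contributes a nonnegative amount to the difference, and $l=i$ and $l=j$ contribute 1 each.

Put $\gamma_t=z(x^{t-1})$. If step $t$ has direction $e_j-e_i$, then $h_j(\gamma_t)>h_i(\gamma_t)$ by Lemma 2.1. Hence

$$2\epsilon_t\le\sum_{k\in S}\bigl(w_k(\gamma_t)-w_0(\gamma_t)\bigr)\bigl(x^t_k-x^{t-1}_k\bigr). \tag{2}$$

The sequence $\gamma_t$ increases, and the sign of an affine function is monotone. For fixed $k$, the sequence $w_k(\gamma_t)-w_0(\gamma_t)$ is therefore a sum of $2n$ monotone sequences with values in $[-1,1]$. Also $0\le x_k^t\le f(\{k\})$. Summing (2) over $t$ and applying Lemma 2.2 gives $2\sum_t\epsilon_t\le4n\sum_kf(\{k\})$.

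If $d=0$, the coefficients $w_k-w_0$ are constants of absolute value at most $2n$, and the sum of (2) telescopes. □

## 3 Matroid Fractional Programming

Local search on a matroid moves to a better independent set by adding, deleting or exchanging one element. These moves are the elementary steps of size 1 between vertices, and they include all pivots. The next theorem replaces the bound $O(n^5)$ of [9, Theorem 3.2].

**Theorem 3.1**

(1) *On a matroid with $n$ elements, every local search sequence for problem (1), from any independent set, has at most $2n^2$ steps. In particular this holds for every simplex path.*

(2) *For $n\ge3$, the uniform matroid of rank two on $n$ elements has a fractional linear objective with a simplex path from the origin of more than $\lfloor n/3\rfloor^2$ pivots.*

**Proof**

Part (1) is Theorem 2.3 with $\epsilon_t=1$ and $f(\{i\})\le1$.

For part (2), put $m=\lfloor n/3\rfloor$, $c_0=0$ and $d_0=1$. Choose distinct elements $a_i,b_i,u_i$ for $1\le i\le m$, and give them the coefficients

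$$(c,d)=(i,\,0),\qquad(2mi,\,0),\qquad(2m(i+1)+1,\,1),$$

respectively. Any remaining element gets $(0,0)$. Then

$$z(\{b_j,a_i\})=2mj+i,\quad z(\{b_j,u_j\})=2mj+m+\tfrac12,\quad z(\{b_{j+1},u_j\})=2m(j+1)+\tfrac12 .$$

Start with $\emptyset$ and $\{b_1\}$. For $j=1,\dots,m$ visit

$$\{b_j,a_1\},\dots,\{b_j,a_m\},\ \{b_j,u_j\},\ \{b_{j+1},u_j\},$$

omitting the last set when $j=m$. The objective increases strictly.

The first two moves follow edges of the unit cube, and hence edges of the polytope. Every later move has the form $\{b,u\}\to\{b,v\}$. It follows the edge defined by $x_b=1$, $x(S)=2$ and $x_l=0$ for $l\notin\{b,u,v\}$. □

**Remark**

An example with quadratically many pivots, a linear objective and rank $n/2$ appears in [9]. For a linear objective and rank $r$, Theorem 2.3 gives at most $2rn$ steps. In rank two, fractional objectives thus raise the worst case from $O(n)$ to $\Theta(n^2)$.

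## 4 Polymatroid Fractional Programming

We now turn to upper bounds for polymatroids. An ordered subset $\pi=(i_1,\dots,i_k)$ of $S$ defines the *greedy vector* $x^\pi$. It vanishes outside $\pi$ and satisfies

$$x^\pi_{i_l}=f(\{i_1,\dots,i_l\})-f(\{i_1,\dots,i_{l-1}\}).$$

We use two results of Edmonds [3]. The vertices of $P(f)$ are exactly the greedy vectors. Moreover, $x^\pi$ maximizes every linear function whose coefficients are nonincreasing along $\pi$, nonnegative on $\pi$, and nonpositive outside $\pi$.

The following lemma is the easy half of the adjacency criterion of [7] and [9].

**Lemma 4.1**

(1) *Appending $j$ to $\pi$ changes $x^\pi$ by a nonnegative multiple of $e_j$.*

(2) *Let $i$ immediately precede $j$ in $\pi$, and let $A$ be the set of elements before $i$. Interchanging $i$ and $j$ changes $x^\pi$ by $\kappa_f(i,j\mid A)(e_j-e_i)$.*

*In both cases the old and new vertices are equal or adjacent.*

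**Proof**

The formulas follow from the definition. Both vertices satisfy $x(B)=f(B)$ for every nonempty set $B$ that is an initial segment of both ordered subsets. Both satisfy $x_l=0$ for every $l$ that lies in neither ordered subset. These are $n-1$ independent tight constraints. □

The next version of the simplex method keeps the ordered subset from one pivot to the next.

**Algorithm OSM (Ordered Simplex Method)**

**Step 0** Let $\pi$ be empty.

**Step 1** Put $\gamma=z(x^\pi)$. Perform any one of the following operations and repeat Step 1. If none is available, stop.

- Append an element $j\notin\pi$ with $h_j(\gamma)>0$.
- Delete the last element $i$ of $\pi$, if $h_i(\gamma)<0$.
- Interchange an element $i$ and its immediate successor $j$, if $h_j(\gamma)>h_i(\gamma)$.

**Theorem 4.2**

(1) *If $f$ is integer valued, every sequence of elementary steps between integer points has at most $2n\sum_if(\{i\})$ steps. In particular, if $f(\{i\})\le k$ for all $i$, every simplex path has at most $2kn^2$ pivots.*

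(2) *For every polymatroid function $f$, Algorithm OSM stops at an optimal vertex after at most $n(n+1)$ operations. Each operation is a pivot or leaves the vertex unchanged.*

(3) *If $f$ is strictly increasing and all $\kappa_f(i,j\mid A)$ are positive, every simplex path from the origin has at most $n(n+1)$ pivots.*

**Proof**

(1) The steps have size at least 1, so Theorem 2.3 applies. The vertices are integral because they are greedy vectors.

(2) By Lemmas 2.1 and 4.1, an operation that changes the vertex is a pivot. Hence $\gamma$ never decreases.

An element $i$ cannot be appended, deleted and appended again, since the affine function $h_i$ would take the signs $+,-,+$. So there are at most $2n$ operations of the first two kinds. It also follows that two elements $i,j$ lie together in $\pi$ during at most one interval of time. Their successive interchanges in that interval require alternating signs of $h_i-h_j$, so there are at most two of them. The total is at most $2n+2\binom n2=n(n+1)$.

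At termination, $x^\pi$ maximizes $\sum_ih_i(\gamma)x_i$ by Edmonds' theorem. It is optimal for problem (1) by Lemma 2.1.

(3) Here the submodular inequality is strict for incomparable sets. Therefore the sets $B$ with $x^\pi(B)=f(B)$ form a chain. The chain contains all initial segments of $\pi$. It contains no proper superset of $\pi$, because $f$ is strictly increasing. Also $x^\pi_i>0$ for $i\in\pi$. Thus exactly $n$ constraints are tight at $x^\pi$, and exactly $n$ edges meet there.

There are $n$ ways to append an element, delete the last element, or interchange two neighbours. By Lemma 4.1 and strictness, they give $n$ distinct edges, which are therefore all the edges at $x^\pi$. By Lemma 2.1, every pivot is an operation allowed in Step 1. Now apply (2). □

Part (1) improves the bound $O(n^5f(S)^2)$ for integer local search stated in the closing remarks of [9]. Part (2) improves the bound $O(n^3)$ stated there for a greedy strategy.

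## 5 Polymatroid Linear Programming

Theorem 4.11 of [9] claims $O(n^5)$ pivots on every polymatroid. Its proof uses the order in which $i\preceq_xj$ means that every tight set at $x$ containing $j$ also contains $i$. Lemma 4.10(3) of [9] asserts that a pivot in direction $e_j-e_i$ changes this order only on the pair $\{i,j\}$.

That lemma fails. Take $n=3$ and $f(A)=1$ for all $A\ne\emptyset$. Then $1\preceq3$ holds at $e_1$ but not at the adjacent vertex $e_2$.

This section shows that the pivot bound fails too. Both constructions traverse a path, undo it by improving moves that use new coordinates, and traverse it again. That plan goes back to Klee and Minty [4].

From now on the objective is $c^Tx$. We call $c_i$ the *weight* of $i$, and orderings list the whole ground set.

**Definition 5.1**

A *walk* is a sequence of orderings in which each step turns two consecutive elements $u,v$ into $v,u$. We say that $v$ *overtakes* $u$. Let $F$ be submodular, and let $A$ be the set of elements before $u$ and $v$. The step is *upward* if $c_v>c_u$. It is *free* if $\kappa_F(u,v\mid A)=0$, and *active* otherwise. The walk is *legal for $F$* if all its active steps are upward.

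A block $Y$ overtakes the block $X$ just before it when the elements of $Y$, from first to last, each overtake all of $X$. This preserves the orders within $X$ and $Y$.

**Lemma 5.2**

*Suppose a submodular function $F$ on at most $n$ elements has a legal walk with $N$ active steps. Then some polymatroid on $n$ elements has a simplex path from the origin with at least $N$ pivots, for a linear objective. If $F$ is a polymatroid function, one may take $P(F)$, padded with zero coordinates.*

**Proof**

If necessary, replace $F(A)$ by $F(A)-F(\emptyset)+M|A|$ with $M$ large. This gives a polymatroid function with the same $\kappa$. Add a constant to all weights to make them positive.

Build the first ordering of the walk by appending its elements one at a time, and then follow the walk. By Lemma 4.1, every change of the greedy vector is a pivot, and every active step changes it. Extra elements that do not affect $F$ only add zero coordinates. □

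The first construction shows that the bound $2kn^2$ has the right order over an exponential range of $k$.

**Theorem 5.3**

*Let $n\ge8$ and $1\le k\le2^{n/4}$ be integers. There are an integer polymatroid function $f$ on $n$ elements, with all $f(\{i\})\le k$, and a linear objective for which some simplex path from the origin has at least $\frac k2\lfloor n/8\rfloor^2$ pivots.*

**Proof**

Put $a=\lfloor n/8\rfloor$. Begin with the function $\min\{|A|,a\}$ on $\{1,\dots,2a\}$ and the weights $c_i=i$. Steps within the first $a$ positions, or within the last $a$, are free. If $i$ is in the first half and $i+1$ is in the second, we can therefore exchange them using one active step, which is upward. Passing in this way from the first half $\{1,\dots,a\}$ to $\{a+1,\dots,2a\}$ gives a legal walk with $a^2$ active steps.

Next, let $g$ be an integer polymatroid function on $E$, with $g(E)=r$ and singleton values at most $k$. Suppose it has a legal walk from $\pi$ to $\pi'$. Add disjoint sets $X$ and $Y$ of $\lceil r/k\rceil$ new elements each. Make $X$ lighter than all of $E$, and $Y$ heavier than all of $E$. Give the new elements integer capacities $\beta_i\in[0,k]$ with $\beta(X)=\beta(Y)=r$, and put

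$$f(A)=\min\{g(A\cap E)+\beta(A\setminus E),\ 2r\}.$$

This truncation is an integer polymatroid function of total rank $2r$, with singleton values at most $k$. The truncation has no effect on subsets of $E\cup X$ or of $E\cup Y$, and $f$ is constant on supersets of $X\cup Y$. Consider the walk

$$\begin{aligned}(\pi,X,Y)&\to(\pi',X,Y)\to(X,\pi',Y)\to(Y,X,\pi')\\&\to(Y,X,\pi)\to(Y,\pi,X)\to(Y,\pi',X).\end{aligned}$$

The first and last arrows copy the old walk, with the same values of $\kappa$. The second and fourth consist of free steps. The third and fifth consist of upward steps. The new walk is legal and has at least twice as many active steps as the old one.

Apply this doubling $t=\lfloor\log_2k\rfloor$ times. We obtain at least $2^ta^2\ge ka^2/2$ active steps on

$$2a+2\sum_{j=0}^{t-1}\lceil 2^ja/k\rceil\le4a+2t\le n$$

elements. Lemma 5.2 completes the proof. □

To get beyond exponential length, we shall repeat a walk $m$ times using only twelve new elements, however large $m$ is. Eight of them count the repetitions by their positions in two long lists, which are shared by all levels of the recursion. The other four switch the old function off while its walk is undone.

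We identify sets with their characteristic vectors, and use the name of an element for its 0/1 coordinate. Put $\partial_uF=F|_{u=1}-F|_{u=0}$, so that $\kappa_F(u,v\mid\cdot)=-\partial_u\partial_vF$. The symbol $\vee$ denotes Boolean "or".

Let $\phi$ be a nonconstant nondecreasing 0/1 function. Its *trigger* in an ordering is the last element of the shortest initial segment on which $\phi=1$. Thus $\partial_u\phi$, evaluated at the set of predecessors of $u$, is 1 if $u$ is the trigger and 0 otherwise.

**Lemma 5.4 (Counter)**

*Let $K=\{p_1,p_2,q_1,q_2\}$, with each $q_i$ heavier than each $p_j$, and let $\phi=p_1q_1\vee p_2q_2$. Let $R$ be an ordered list of $6m$ further elements, either all heavier or all lighter than every element of $K$. There are a function $C$ and a walk on $K\cup R$ such that:*

1) *for every $\mu\in[0,1]$, the function $C-\mu\phi$ is submodular and the walk is legal for it;*

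2) *the walk keeps $R$ in its given order;*

3) *the walk consists of $2m$ stages, and the trigger of $\phi$ is some $p_i$ at the start and after each even stage, and some $q_i$ after each odd stage.*

**Proof**

First consider the following six steps on $K$, with orderings written as words:

$$\begin{aligned}q_1p_1p_2q_2&\to q_1p_2p_1q_2\to q_1p_2q_2p_1\to q_1q_2p_2p_1\\&\to q_2q_1p_2p_1\to q_2p_2q_1p_1\to q_2p_2p_1q_1 .\end{aligned}$$

The second and third steps are upward. At the other four steps $\kappa_\phi=0$. Indeed, as a function of the two exchanged coordinates, $\phi$ equals $p_1$, $0$, $p_2$ and $1$ there, respectively. Call these four steps *neutral*.

The trigger is $p_1$ at the start, $q_2$ after two steps, and $p_2$ at the end. Let the first two steps form one stage and the last four another. The final ordering is the initial one with the indices exchanged, so the pattern can be repeated. This gives $2m$ stages, whose steps we number $j=0,\dots,6m-1$.

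If step $j$ is neutral and exchanges $u,v$ after the initial segment $B_j$, define for $B\subseteq K$

$$D_j(B)=-|B|^2+[B=B_j]+[B=B_j+u+v],$$

where brackets denote indicators. For the other steps, and for $j=6m$, put $D_j(B)=-|B|^2$.

The term $-|B|^2$ contributes 2 to every $\kappa$. The indicators subtract 2 at $(u,v\mid B_j)$ and at most 1 anywhere else. We have $|\kappa_\phi|\le1$ everywhere, and $\kappa_\phi=0$ at neutral steps. Hence $D_j-\mu\phi$ is submodular, and step $j$ is free or upward for it.

Let $j(A)=|A\cap R|$ if $R$ is heavier than $K$, and $j(A)=|R\setminus A|$ if it is lighter. Put

$$C(A)=D_{j(A)}(A\cap K)-M\bigl(|A\cap K|\,|A\cap R|+|A\cap R|^2\bigr).$$

The second term contributes 0 to $\kappa$ for pairs inside $K$, and at least $M$ for all other pairs. For large $M$, therefore, $C-\mu\phi$ is submodular for all $\mu\in[0,1]$.

If $R$ is heavier, start with $(K,R)$. After each step on $K$, let the next element of $R$ overtake the block $K$. If $R$ is lighter, start with $(R,K)$. After each step on $K$, let the block $K$ overtake the element just before it. The added steps are upward and do not change the trigger. Step $j$ on $K$ takes place where $j(A)=j$, so it remains free or upward. □

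**Lemma 5.5 (Switch)**

*Let $T=\{y_1,y_2,y_3,y_4\}$ have strictly increasing weights. Put*

$$\psi=y_1y_3\vee y_2y_4,\qquad\sigma=(y_2,y_4,y_1,y_3),\qquad\tau=(y_3,y_1,y_4,y_2),$$

$$G_0=-y_1y_2y_3y_4,\qquad G_1=-y_1y_2-y_3y_4-2y_1y_4-y_2y_3(y_1\vee y_4).$$

1) *The functions $G_0-\mu\psi$ and $G_1-\mu\psi$ are submodular for $\mu\in[0,1]$.*

2) *The function $\lambda=G_0-G_1$ is nondecreasing, with $\lambda(\emptyset)=0$ and $\lambda(T)=4$.*

3) *Some walk from $\sigma$ to $\tau$ is legal for $G_0$, and some walk from $\tau$ to $\sigma$ is legal for $G_1-\psi$.*

4) *The trigger of $\psi$ is $y_4$ in $\sigma$ and $y_1$ in $\tau$.*

**Proof**

Part 1) follows from this table.

| pair | $\kappa_{G_0}$ | $\kappa_{G_1}$ | $\kappa_{-\psi}$ |
|---|---|---|---|
| $y_1,y_3$ | $y_2y_4$ | $y_2(1-y_4)$ | $1-y_2y_4$ |
| $y_2,y_4$ | $y_1y_3$ | $y_3(1-y_1)$ | $1-y_1y_3$ |
| $y_1,y_2$ | $y_3y_4$ | $1+y_3(1-y_4)$ | $-y_3y_4$ |
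| $y_3,y_4$ | $y_1y_2$ | $1+y_2(1-y_1)$ | $-y_1y_2$ |
| $y_1,y_4$ | $y_2y_3$ | $2-y_2y_3$ | $-y_2y_3$ |
| $y_2,y_3$ | $y_1y_4$ | $y_1\vee y_4$ | $-y_1y_4$ |

For 2), write

$$\lambda=y_1y_2+y_3y_4+2y_1y_4+y_2y_3(y_1+y_4-2y_1y_4).$$

The last factor is nonnegative, so $\lambda$ is nondecreasing in $y_2$ and $y_3$. Also $\partial_{y_1}\lambda=y_2+y_2y_3+2y_4(1-y_2y_3)\ge0$, and the case of $y_4$ is symmetric.

For 3), we write only subscripts. The first walk is $2413\to1423\to1432\to3142$. Its outer arrows permute the first three positions, which is free for $G_0$. Its middle step is upward. The second walk is

$$3142\to3124\to3214\to2314\to2341\to2431\to2413 .$$

Its first, third and sixth steps are free for $G_1-\psi$ by the table. The others are upward.

Part 4) is immediate. □

Now fix $m\ge1$ and two disjoint ordered lists $L$ and $H$ of $6m$ elements each. The elements of $L$ have weight $-2$, and those of $H$ have weight $2$.

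**Definition 5.6**

A *system* is a submodular function on a weighted ground set containing $L\cup H$, together with a legal walk that

- keeps each of $L$ and $H$ in its given order,
- begins with all of $H$ before all of $L$, and
- ends with all of $L$ before all of $H$.

**Lemma 5.7**

*From a system with $N$ active steps one can construct a system with twelve more elements and at least $mN$ active steps.*

**Proof**

Let the given system have ground set $E$, function $g$, and walk $W$ from $\pi$ to $\pi'$. Adding a constant and a multiple of $|A|$ to $g$, and multiplying by a positive number, does not change which steps are active. So we may assume that $g$ is nondecreasing, $g(\emptyset)=0$ and $g(E)=1$.

*The new elements.* Choose $\omega>\max_{i\in E}|c_i|$, so that $\omega>2$. Add the set $T$ of Lemma 5.5, giving $y_1,y_2,y_3,y_4$ the weights $-\omega,-1,1,\omega$. Add also two copies of the set $K$ of Lemma 5.4, with the following data.

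| copy | weight of $p_1,p_2$ | weight of $q_1,q_2$ | list $R$ |
|---|---|---|---|
| $K^-$ | $-\omega-1$ | $1$ | $H$ |
| $K^+$ | $-1$ | $\omega+1$ | $L$ |

Lemma 5.4 gives functions $\phi^\pm,C^\pm$ and *counter walks* on the disjoint sets $U^-=K^-\cup H$ and $U^+=K^+\cup L$. Put $U^0=E\setminus(L\cup H)$, $U=U^-\cup U^+\cup U^0$ and $\Phi=\phi^-\phi^+$. On $U\cup T$ define

$$F=(1-\psi)\,g+G_0-\lambda\Phi+4C^-+4C^+, \tag{3}$$

where each function depends only on its own coordinates.

*Submodularity.* We compute $\kappa_F$ for each kind of pair $u,v$.

(a) Let $u,v\in T$. With the coordinates in $U$ fixed, $F$ is a constant plus $G_0-g\psi$ if $\Phi=0$, and a constant plus $G_1-g\psi$ if $\Phi=1$. Since $0\le g\le1$, Lemma 5.5 gives $\kappa_F\ge0$.

(b) Let $u\in T$ and $v\in U$. Then

$$\kappa_F=\partial_u\psi\,\partial_vg+\partial_u\lambda\,\partial_v\Phi\ge0 .$$

In particular, a step exchanging $u$ and $v$ can be active in only two cases. Either $u$ is the trigger of $\psi$ and $v\in E$, or $v$ is the trigger of $\Phi$.

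(c) Let $u,v\in U$. Then $\kappa_F=(1-\psi)\kappa_g+\kappa'$, where

$$\kappa'=\begin{cases}4\,\kappa_{C^\pm-\mu\phi^\pm},\ \text{ with }\mu=\lambda\phi^\mp/4\in[0,1],&\text{if }u,v\text{ lie in the same set }U^\pm,\\ \lambda\,\partial_u\phi^-\,\partial_v\phi^+,&\text{if }u\in U^-,\ v\in U^+,\\ 0,&\text{if }u\text{ or }v\text{ lies in }U^0 .\end{cases}$$

All terms are nonnegative. Hence $F$ is submodular.

*The state of the counters.* Let $\rho^-$ and $\rho^+$ be the current orderings of the two counter walks. Call the counters *at rest* if the trigger of $\phi^-$ has weight $-\omega-1$ and the trigger of $\phi^+$ has weight $\omega+1$. Initially we take $\rho^-$ at the start of its walk and $\rho^+$ at the end of its first stage, so they are at rest.

By any fixed rule, cut $\rho^-$ into consecutive blocks, each containing exactly one element of $H$. Cut $\rho^+$ in the same way with respect to $L$. Regard the elements of $U^0$ as singleton blocks. For an ordering $\alpha$ occurring in $W$, let $\hat\alpha$ be the ordering of $U$ obtained by replacing each element by its block. Since $W$ keeps $L$ and $H$ in order, $\hat\alpha$ induces $\rho^\pm$ on $U^\pm$.

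*A run.* We walk from $(\hat\pi,\sigma)$ to $(\hat\pi',\sigma)$ as follows. Whenever $v$ overtakes $u$ in $W$, the block of $v$ overtakes the block of $u$.

The elements $u,v$ are not both in $L$ or both in $H$. So no exchanged pair lies inside $U^-$ or inside $U^+$. Since $T$ is at the back, $\psi=\lambda=0$ at each step. By (c), every step is free except possibly the exchange of $u$ and $v$ themselves, which has the same $\kappa$ as in $W$. The run is therefore legal and has $N$ active steps.

*A reset.* Suppose the counters are at rest. We walk from $(\hat\pi',\sigma)$ to $(\hat\pi,\sigma)$, where the latter is formed after advancing both counters by two stages. There are five phases.

1. The block $T$ overtakes $U$. In $\hat\pi'$ all of $U^+$ precedes all of $U^-$. So the trigger of $\Phi$ is that of $\phi^-$, which is lighter than every element of $T$. The trigger of $\psi$ is $y_4$, which is heavier than every element of $E$. By (b), all active steps are upward.

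2. Now $T$ is at the front, where $g=\Phi=0$. By (a) and Lemma 5.5, we can legally change $\sigma$ into $\tau$.

3. Behind $T$ we have $\psi=1$, so $\kappa_F=\kappa'$ in (c). In particular, steps involving $U^0$ are free, and steps of either counter walk are free or upward by Lemma 5.4.

   Move $U^0$ to the back, obtaining $(\tau,\rho^+,\rho^-,U^0)$. Advance each counter by one stage. The triggers of $\phi^+$ and $\phi^-$ now have weights $-1$ and $1$, respectively.

   Let the block $U^-$ overtake $U^+$. By (c), the only active step is the exchange of these two triggers, and it is upward.

   Advance each counter by another stage. The counters are again at rest, and the ordering is $(\tau,\rho^-,\rho^+,U^0)$. Since $H$ precedes $L$ in $\pi$, the new $\hat\pi$ induces $(\rho^-,\rho^+)$ on $U^-\cup U^+$. Thus steps involving $U^0$ lead to $(\tau,\hat\pi)$.

4. The block $U$ overtakes $T$. Now $U^-$ precedes $U^+$. So the trigger of $\Phi$ is that of $\phi^+$, which is heavier than every element of $T$. The trigger of $\psi$ is $y_1$, which is lighter than every element of $E$. By (b), all active steps are upward.

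5. Now $T$ is at the back, where $g=\Phi=1$. By (a) and Lemma 5.5, we can legally change $\tau$ into $\sigma$.

*The new walk.* Perform $m$ runs separated by $m-1$ resets. This uses at most $2m-1$ stages of either counter, so enough stages are available. The walk is legal for $F$ and has at least $mN$ active steps. It keeps $L$ and $H$ in order, and its first and last orderings induce $\pi$ and $\pi'$ on $E$. Hence it defines a system. □

**Theorem 5.8**

*Let $m,t\ge1$ and $n\ge12(m+t)+2$ be integers. Some polymatroid on $n$ elements has a simplex path from the origin with at least $m^t$ pivots, for a linear objective.*

*Consequently, the largest number $N(n)$ of pivots in a simplex path on a polymatroid with $n$ elements satisfies*

$$n^{(1/12-o(1))n}\le N(n)<e\,n!\,.$$

*These bounds hold for linear and for fractional linear objectives, whether or not the path must start at the origin.*

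**Proof**

Take $E=L\cup H\cup\{a,b\}$, with $c_a=0$, $c_b=1$ and $g=-ab$. The walk

$$(a,b,H,L)\to(b,a,H,L)\to(b,a,L,H)$$

defines a system on $12m+2$ elements with one active step. Apply Lemma 5.7 $t$ times, and then Lemma 5.2. This proves the first assertion.

For large $n$, choose $m=\lfloor n/\log n\rfloor$ and $t=\lfloor(n-2)/12\rfloor-m$. Then $t\log m=(1/12-o(1))\,n\log n$.

For the upper bound, a simplex path never repeats a vertex, and every vertex is a greedy vector. The number of ordered subsets of $S$ is $\sum_{j=0}^nn!/j!<e\,n!$. □

**Remarks**

(1) The lower bounds concern the worst choice of improving edges, which is the setting of [9]. They make no claim about a particular classical pivoting rule. By Theorem 4.2(2), the same polymatroids can be solved from the origin in at most $n(n+1)$ pivots.

(2) Monotone paths of factorial length were known on the Birkhoff polytope (Pak [6]; see also [2]). Theorem 5.8 reaches the order $2^{\Theta(n\log n)}$ in dimension at most $n$, with at most $\binom{n+1}2$ edge directions.

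(3) Paths on polymatroids are also the subject of Topkis [8]. We were unable to consult that paper and make no comparison with its results.

(4) We do not know whether the constant $1/12$ in Theorem 5.8 can be raised to 1.
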